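# Maximum Empirical Likelihood Is Optimal Up To A Dimension Factor In Models With Side Information On Finitely Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose side information confines $m$ expectations to an arbitrary set, and the parameter is an arbitrary function of these and $k$ further expectations. We study the maximum empirical likelihood estimator (MELE) from i.i.d. data, in the version that may place mass outside the sample. We prove that, with probability $1-\delta$, it has exactly the same $m+k$ expectations as some member of the model within squared Hellinger distance $C(m+k+\log(1/\delta))/n$ of the truth. The constant is absolute, and no smoothness, convexity, rank or higher moment condition is needed. Consequently, for $e^{-4n}\le\delta\le1/16$, the MELE from $Cn\{1+(m+k)/\log(1/\delta)\}$ observations is within a factor two of the two-point lower bound for $n$ observations. This holds at every distribution and for every such parameter. In the worst case the dependence on $m$ cannot be improved by any single estimate of the distribution taking values in the model. We also prove a finite-sample Wilks inequality that involves neither the sample size nor the distribution, and we treat quantiles and, under a Vapnik–Chervonenkis condition, discontinuous estimating equations.

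**Key Words:** finite-sample efficiency, Hellinger modulus, maximum empirical likelihood estimator, plug-in estimator, side information

## 1. Introduction

Empirical likelihood (Owen, 1990, 2001) supplies a likelihood for models that are specified only through expectations. Qin and Lawless (1994) proved that its maximizer is asymptotically efficient in regular models. Tan and Peng proposed a convenient way to use it with side information: maximize once, under the side information alone, and insert the fitted distribution into whatever functional is of interest. They obtained efficiency results for M-estimators, distribution functions and differentiable functionals. These results concern a fixed distribution, nonsingular covariance matrices and parameters that admit a linear approximation. In this article we ask what remains of the principle in finite samples when these conditions are dropped.

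Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $P$ on a measurable space $\mathscr Z$, and let $P_n$ be their empirical distribution. Write $Qf=\int f\,dQ$. The side information is described by a measurable $u:\mathscr Z\to\mathbb R^m$, $m\ge1$, and a set $\mathscr C\subset\mathbb R^m$. The model is

$$\mathscr Q=\{Q:\ Q\|u\|<\infty,\ Qu\in\mathscr C\}.$$

Known expectations correspond to $\mathscr C=\{0\}$, but $\mathscr C$ may be any set. The negative log empirical likelihood ratio of a distribution $Q$ is

$$\Delta_n(Q)=\inf\Big\{-\sum_{j=1}^n\log(n\pi_j):\ \pi_j\ge0,\ \ Q\ge\sum_{j=1}^n\pi_j\delta_{Z_j}\Big\}\in[0,\infty].$$

By a MELE we mean any finitely supported $\hat Q_n\in\mathscr Q$ such that

$$\Delta_n(\hat Q_n)\le\inf_{Q\in\mathscr Q}\Delta_n(Q)+1. \tag{1.1}$$

Finite support is no restriction, because the remainder $Q-\sum\pi_j\delta_{Z_j}$ can be replaced by $m+1$ atoms with the same mass and the same integral of $u$. Unlike Owen, we do not require this remainder to vanish, since that requirement can make the problem infeasible. Section 3 explains when the two versions agree.

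A *parameter* is a map $\kappa(Q)=T(Qu,Q\psi)$, where $\psi:\mathscr Z\to\mathbb R^k$ is measurable and $T$ is any function into a metric space with metric $d$. It is defined on $\mathscr Q_\psi=\{Q\in\mathscr Q:Q\|\psi\|<\infty\}$. Put

$$A(Q,P)=\int\sqrt{dQ\,dP},\qquad h^2(Q,P)=1-A(Q,P).$$

The difficulty of estimating $\kappa$ at $P$ is measured by the local modulus

$$\omega_P(r)=\sup\{d(\kappa(Q),\kappa(P)):\ Q\in\mathscr Q_\psi,\ h^2(Q,P)\le r\}. \tag{1.2}$$

Le Cam's two-point argument shows that no estimator can be uniformly more accurate than half this modulus at $r$ of order $1/n$.

We show that for every $P\in\mathscr Q$ and every $\psi$, with probability at least $1-\delta$, there is a $Q\in\mathscr Q$ such that

$$Qu=\hat Q_nu,\qquad Q\psi=\hat Q_n\psi,\qquad h^2(Q,P)\le C\,\frac{m+k+\log(1/\delta)}{n}. \tag{1.3}$$

Thus the plug-in estimate $\kappa(\hat Q_n)$ is the true parameter value of a distribution close to $P$, and its error is bounded by the modulus. The match in (1.3) is exact, which is why neither $T$ nor $\mathscr C$ needs any regularity. The same $\hat Q_n$ serves for every parameter and every confidence level. The cost is a dimension factor in the sample size, and Theorems 4.4 and 5.1 show that its dependence on $m$ is unavoidable for a plug-in method.

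Our bounds do not recover the exact asymptotic variance in regular models. They are also vacuous when the modulus is infinite, as for an unbounded mean with no moment bound. In that case no estimator is uniformly accurate (Bahadur and Savage, 1956).

Several lines of work precede ours. The asymptotic theory has been extended to growing numbers of constraints under moment and eigenvalue conditions (Hjort, McKeague and Van Keilegom, 2009; Wang and Peng, 2023), and to directionally differentiable functionals (Namkoong, 2026). Kitamura, Otsu and Evdokimov (2013) proved asymptotic optimality of a minimum Hellinger distance estimator in regular moment models. Likelihoods with mass outside the sample appear in Honda and Takemura (2010) and Grendár and Špitalský (2017).

For linear functionals on convex models, the global Hellinger modulus is attained by estimators built for the given functional (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Those estimators pay no dimension factor. The local two-point benchmark was advocated by Cai and Low (2015), and the search for one estimate that serves many functionals by Bickel and Ritov (2003). Bounds of the form dimension over $n$ are classical for models of finite metric or combinatorial dimension (Le Cam, 1973; Birgé, 1983; Baraud, Birgé and Sart, 2017). They do not apply directly here: $\mathscr Q$ is typically infinite dimensional, and $h(\hat Q_n,P)=1$ for continuous $P$. To our knowledge (1.3) is new even for the empirical distribution, with no side information.

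One ingredient of the proof is a bound $(6/(1-\tau))^m$ on the moment generating function of the log likelihood ratio. R. Agrawal (2020) proved such a bound, without the 6, for the multinomial distribution. Ming, Shen and Wang (2026) give a sharp one-sided tail bound for the mean of one nonnegative variable. The bounds known to us for general moment constraints contain a term of order $m\log n$ (S. Agrawal, Juneja and Koolen, 2021), although they are uniform in time and ours is not.

Section 2 contains examples. Section 3 gives the form of the MELE and the Wilks inequality. Section 4 proves (1.3), the optimality theor and the converse, and treats general estimating equations. Section 5 considers linear functionals and quantiles.

Throughout, $C,C_0,C_1$ are absolute constants, and $C$ may change from line to line. A statement holds with probability at least $1-\delta$ if it holds on a measurable event of that probability. Estimators are assumed measurable when their risks are compared or integrated.

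## 2. Examples of side information

The following examples indicate the scope of the results.

**Example 2.1.** Suppose the marginals of an $L\times M$ table are known (Deming and Stephan, 1940). Then $m\le L+M$, and the number $LM$ of cells does not enter (1.3). The cell probabilities may be arbitrarily small, and entire rows may be absent from the sample.

**Example 2.2.** Let $Z$ be real, and suppose we know only that $E|Z|^q\le1$ for a given $q\in(1,2]$. Take $u(z)=|z|^q$, $\mathscr C=[0,1]$ and $\psi(z)=z$. If $P,Q\in\mathscr Q$ and $h^2(Q,P)\le r$, truncation at $b$ and the Cauchy–Schwarz inequality give

$$|Q\psi-P\psi|\le2\sqrt{2r}\,b^{1-q/2}+2b^{1-q}.$$

With $b=r^{-1/q}$ we get $\omega_P(r)\le5r^{1-1/q}$. The MELE of the mean therefore has error at most $C\{\log(e/\delta)/n\}^{1-1/q}$ with probability at least $1-\delta$. This is the optimal heavy-tailed rate (Devroye, *et al.*, 2016), and it is attained without tuning to $\delta$.

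**Example 2.3.** In a random sample from a population, suppose a genotype and a categorical exposure are independent, with unknown marginals. Let $u$ be the vector of indicators of their joint categories. Then $\mathscr C$ is the nonconvex set of probability tables of rank one.

**Example 2.4.** For two binary raters whose probability of agreement is known, Cohen's kappa is a ratio of polynomials in their two marginal probabilities. Here $m=1$ and $k=2$. The results hold uniformly as the denominator approaches zero, where the delta method fails.

**Example 2.5.** Suppose the covariance matrix of a vector $Z$ has a random effects or factor structure, and $E\|Z\|^4$ has a known bound. Let $u$ consist of the coordinates of $Z$, their pairwise products and $\|Z\|^4$. Every function of the covariance matrix is then a parameter in our sense. Boundary points and singular points of the covariance structure need no separate treatment.

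## 3. Computation and a finite-sample Wilks inequality

We begin with the dual form of the likelihood, which is known in various settings. A proof is included for completeness.

**Lemma 3.1.** *Suppose $0$ is an interior point of the convex hull of $u(\mathscr Z)$. Put*

$$\Lambda=\{\zeta:1+\zeta^\top u(z)\ge0\text{ for all }z\},\qquad L(\zeta)=\prod_{j=1}^n(1+\zeta^\top u(Z_j)).$$

*Then $\Lambda$ is compact and convex, and $\inf\{\Delta_n(Q):Qu=0\}=\log\max_\Lambda L$.*

PROOF. The set $-\Lambda$ is the polar of the convex hull, so it is compact and convex. If $Qu=0$ and $Q\ge\sum\pi_j\delta_{Z_j}$, then $\sum\pi_j(1+\zeta^\top u(Z_j))\le1$ for $\zeta\in\Lambda$. The arithmetic-geometric mean inequality gives $\Delta_n(Q)\ge\log L(\zeta)$.

Conversely, let $\hat\zeta$ maximize $L$ on $\Lambda$, and set

$$\pi_j=\frac1n\,\frac1{1+\hat\zeta^\top u(Z_j)},\qquad b=\sum_j\pi_ju(Z_j),\qquad c=1-\sum_j\pi_j. \tag{3.1}$$

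The first order condition is $\zeta^\top b\le c$ for all $\zeta\in\Lambda$. In particular $c\ge0$. For $0<\alpha<1$, the point $y=-\alpha b/(1-\alpha+\alpha c)$ satisfies $\max_\Lambda(-\zeta^\top y)<1$. Hence $y$ lies in the convex hull of $u(\mathscr Z)$, so $y=\nu u$ for a finitely supported distribution $\nu$. The distribution $Q=\alpha\sum\pi_j\delta_{Z_j}+(1-\alpha+\alpha c)\nu$ has $Qu=0$ and $\Delta_n(Q)\le\log L(\hat\zeta)-n\log\alpha$. Let $\alpha\uparrow1$. ∎

For known expectations, the weights therefore come from one concave program in $m$ variables. Whenever Owen's Lagrange multiplier exists and belongs to $\Lambda$, we have $b=0$ and $c=0$. The weighted empirical distribution of Tan and Peng is then a MELE in the sense of (1.1).

**Theorem 3.1.** *Suppose $P\|u\|<\infty$. There is a random variable $\ell_n$ such that $\inf\{\Delta_n(Q):Qu=Pu\}\le\ell_n$ almost surely and*

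$$E\exp(\tau\ell_n)\le\Big(\frac6{1-\tau}\Big)^m,\qquad0<\tau<1. \tag{3.2}$$

*In particular, $\ell_n\le5m+2x$ with probability at least $1-e^{-x}$, and $\Pr(\ell_n\ge t)\le(6et/m)^me^{-t}$ for $t>m$.*

PROOF. Center $u$ so that $Pu=0$. Let $V$ be the smallest linear subspace with $P(u\in V)=1$, and restrict the sample space to $\{u\in V\}$. Then $0$ is interior, relative to $V$, to the convex hull of the values of $u$. Otherwise some nonzero $\zeta\in V$ would have $\zeta^\top u\ge0$, and hence $\zeta^\top u=0$ almost surely. Apply Lemma 3.1 in $V$ and put $\ell_n=\log L(\hat\zeta)$. If $\Lambda=\{0\}$, then $\ell_n=0$. Otherwise, the integrals below are over $\Lambda$, with respect to Lebesgue measure on its linear span.

Fix $0<r<1/2$ and put

$$\epsilon=\frac r{1-r},\qquad B(\zeta)=E\sqrt{L(\zeta)},\qquad I=\int B^{2r}.$$

Following Cover (1991), we shrink $\Lambda$ toward the maximizer. Log-concavity gives

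$$L((1-\epsilon)\hat\zeta+\epsilon\zeta)^{1-r}\ge e^{(1-2r)\ell_n}L(\zeta)^r.$$

Integrating, and then using $\Lambda/2\subset\Lambda$, we obtain

$$\int L^{1-r}\ \ge\ (\epsilon/2)^m\,e^{(1-2r)\ell_n}\int L(\zeta/2)^r\,d\zeta. \tag{3.3}$$

We compare both integrals with $I$. Since $EL(\zeta)=1$, Hölder's inequality gives $EL^{1-r}\le B^{2r}$. Thus $X=I^{-1}\int L^{1-r}$ has $EX\le1$.

Next let $g=1+\zeta^\top u$ and $a=P\sqrt g$, so that $B(\zeta)=a^n$. We have

$$\frac2{1+g}=1-\frac{g-1}2+\frac{(g-1)^2}{2(1+g)}\le1-\frac{g-1}2+(\sqrt g-1)^2.$$

Therefore $P\{2/(1+g)\}\le3-2a\le a^{-2}$, that is, $EL(\zeta/2)^{-1}\le B(\zeta)^{-2}$. Jensen's inequality for the probability density $B^{2r}/I$ gives

$$Y:=\Big(\frac1I\int L(\zeta/2)^r\,d\zeta\Big)^{-1/r}\le\int\frac{B(\zeta)^2}{L(\zeta/2)}\,\frac{B(\zeta)^{2r}}I\,d\zeta,$$

so $EY\le1$.

By (3.3), $e^{(1-2r)\ell_n}\le(2/\epsilon)^mXY^r$. Raise this to the power $1/(1+r)$ and apply Hölder's inequality. With $\tau=(1-2r)/(1+r)$ we get $Ee^{\tau\ell_n}\le(2/\epsilon)^m$. Since $\epsilon=(1-\tau)/(1+2\tau)$, this proves (3.2). The tail bounds follow from Markov's inequality with $\tau=1/2$ and $\tau=1-m/t$. ∎

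## 4. Finite-sample efficiency

The proof of (1.3) has two further steps. The first reduces the existence of $Q$ to an inequality for bounded functions. The second proves that inequality.

Put $\rho(t)=\min(t^2,1)$. Fix once and for all a smooth function $\phi$ on $\mathbb R$ such that

- $\phi(t)=t/(1+t)$ on $[-1/2,2]$;
- $2/3\le\phi\le3/4$ on $[2,3]$;
- $\phi(t)=3/4$ for $|t|\ge3$.

Then

$$\frac t{1+2t}\le\phi(t)-\frac{\rho(t)}8,\qquad\phi(t)+\frac{\rho(t)}8\le\log(1+t),\qquad t>-\tfrac12. \tag{4.1}$$

For $t\le2$ this follows from

$$\frac t{1+t}-\frac t{1+2t}=\frac{t^2}{(1+t)(1+2t)},\qquad\log(1+t)-\frac t{1+t}=\int_0^t\frac{s\,ds}{(1+s)^2}.$$

For $t\ge2$ it follows from $2/3-1/8>1/2$ and $7/8<\log3$.

For a class $\mathscr F$ of measurable functions, define

$$M_n(\mathscr F)=n\sup_{f\in\mathscr F}\Big[P\{\phi(f)-\rho(f)/8\}-P_n\{\phi(f)+\rho(f)/8\}\Big].$$

**Lemma 4.1.** *Let $\mathscr L$ be a finite dimensional space of measurable functions containing the constants, and let $R$ be a distribution that integrates them. Then*

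$$\sup\{A(Q,P)^2:\ Qf=Rf\text{ for all }f\in\mathscr L\}\ \ge\ 1-\frac2n\{\Delta_n(R)+M_n(\mathscr L)\}.$$

PROOF. We may assume $\Delta_n(R)<\infty$. Let $\mathscr L_0$ be the subspace of functions that vanish $R$-almost everywhere, and let $F$ be their common zero set. Then $R(F)=1$, and $F$ contains all the observations.

Each finite positive measure $Q$ on $F$ that integrates $\mathscr L$ defines a linear functional $s_Q:f\mapsto Qf$. These functionals form a convex cone. On this cone define

$$H(s)=\sup\{A(Q,P)^2:s_Q=s\}.$$

This function is finite and positively homogeneous. It is concave by the reverse Minkowski inequality with exponent $1/2$. The point $s_R$ lies in the relative interior of the cone, because any $g\in\mathscr L$ with $g\ge0$ on $F$ and $Rg=0$ vanishes on $F$. So $H$ has a supergradient at $s_R$. By homogeneity, this is a function $g\in\mathscr L$ such that

$$Rg=H(s_R),\qquad Qg\ge A(Q,P)^2\quad\text{for all such }Q.$$

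Point masses show that $g\ge0$ on $F$. Fix $\epsilon>0$ and take $dQ=\mathbf 1_G(g+\epsilon)^{-2}dP$, where $G\subset F$ is a set on which a basis of $\mathscr L$ is bounded. With $b=P\{\mathbf 1_G/(g+\epsilon)\}$ we obtain $b^2=A(Q,P)^2\le Qg\le b$. Letting $G\uparrow F$ gives $P\{\mathbf 1_F/(g+\epsilon)\}\le1$. Thus $g_1=(g+\epsilon)/(H(s_R)+\epsilon)$ is positive on $F$, and

$$Rg_1=1,\qquad P(\mathbf 1_F/g_1)\le H(s_R)+\epsilon.$$

By Fubini's theorem, almost every $g_0\in\mathscr L_0$ is nonzero $P$-almost everywhere outside $F$. Fix such a $g_0$, taking $g_0=0$ if $\mathscr L_0=\{0\}$. Put $f_t=(g_1-1)/2+tg_0$.

On $F$ we have $1+f_t>1/2$, and $R(1+f_t)=1$. As in Lemma 3.1, the arithmetic-geometric mean inequality gives $\sum_j\log(1+f_t(Z_j))\le\Delta_n(R)$. By (4.1),

$$nP_n\{\phi(f_t)+\rho(f_t)/8\}\le\Delta_n(R).$$

On $F$, (4.1) also gives $\phi(f_t)-\rho(f_t)/8\ge(1-1/g_1)/2$. Outside $F$, the left side tends to $5/8$ almost everywhere as $t\to\infty$. Hence

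$$\lim_{t\to\infty}P\{\phi(f_t)-\rho(f_t)/8\}\ge\tfrac12\{1-P(\mathbf 1_F/g_1)\}\ge\tfrac12\{1-H(s_R)-\epsilon\}.$$

Combine the last two displays and let $\epsilon\downarrow0$. ∎

The functions in $\mathscr L$ may be enormous on sets of small probability. A covering argument handles this at the cost of a logarithm. To avoid that cost, we perturb each function by a Gaussian vector whose covariance is determined by a random subset of the observations.

The proof borrows several devices: Gaussian perturbation with a change of measure (Audibert and Catoni, 2011), random subsets and their leverages (Clarkson and Shor, 1989; Cohen, *et al.*, 2015), and offset symmetrization (Liang, Rakhlin and Sridharan, 2015).

**Lemma 4.2.** *If $\mathscr L$ has dimension $D$, then $M_n(\mathscr L)\le C(D+x)$ with probability at least $1-e^{-x}$.*

PROOF. The supremum is measurable, because the expression being maximized is continuous in $f$. Let $\sigma_1,\dots,\sigma_n$ be independent random signs, and put

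$$U=\sup_{f\in\mathscr L}\sum_{j=1}^n\{\sigma_j\phi(f(Z_j))-\rho(f(Z_j))/8\}.$$

By Jensen's inequality, replacing $P$ in $M_n$ by the empirical distribution of an independent sample can only increase exponential moments. Exchanging the $j$th observations of the two samples reverses the sign of the $\phi$ terms and preserves the $\rho$ terms. Splitting the supremum and applying the Cauchy–Schwarz inequality gives

$$E\exp(\tau M_n(\mathscr L)/2)\le E\exp(\tau U),\qquad\tau>0. \tag{4.2}$$

It suffices to show that $E_\sigma e^{\tau U}\le e^{CD}$ for an absolute $\tau>0$ and every fixed sample. Identify $\mathscr L$ with its image in $\mathbb R^n$. Write $f_j=f(Z_j)$ and $W(f)=\sum_j\rho(f_j)$.

*Step 1: the perturbation.* Fix $\eta\in(0,1]$ and $\epsilon>0$. For $f\in\mathscr L$, let $\Pi_f$ be the following law of a pair $(S,y)$.

- The set $S\subset\{1,\dots,n\}$ contains each $j$ independently with probability $p_j$, where $p_j/(1-p_j)=\eta e^{-f_j^2/2}$.
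- Given $S$, we set $y=f+\xi$, where $\xi\in\mathscr L$ has density proportional to $\exp\{-\frac12\sum_{j\in S}\xi_j^2-\frac\epsilon2\|\xi\|^2\}$.

The shift contributes $\frac12\sum p_jf_j^2+\frac\epsilon2\|f\|^2$ to the Kullback–Leibler divergence. Adding the Bernoulli divergences, we find

$$\mathrm{KL}(\Pi_f,\Pi_0)=\sum_j\log\frac{1+\eta}{1+\eta e^{-f_j^2/2}}+\frac\epsilon2\|f\|^2\le\eta W(f)+\frac\epsilon2\|f\|^2. \tag{4.3}$$

Let $v_j(S)$ be the variance of $\xi_j$ given $S$. Taking a trace gives $\sum_{j\in S}v_j(S)\le D$. For $j\notin S$, the rank one update formula gives $v_j(S\cup\{j\})=v_j(S)/(1+v_j(S))$. Thus $\min(v_j(S),1)\le2v_j(S\cup\{j\})$ for all $j$ and $S$. Since $S\cup\{j\}$ is independent of the event $\{j\in S\}$,

$$\sum_jp_j\,E_f\min(v_j(S),1)\le2E_f\sum_{j\in S}v_j(S)\le2D, \tag{4.4}$$

where $E_f$ denotes expectation under $\Pi_f$.

*Step 2: the error of perturbation.* Let $\chi$ be $\phi$ or $\phi^2$, and let $N$ be standard normal. There is a $C_0\ge1$ such that $\phi^2\le C_0\rho$ and, for all $v\ge0$,

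$$|E\chi(t+\sqrt vN)-\chi(t)|\le\begin{cases}C_0\min(v,1),&t\in\mathbb R,\\ C_0/|t|,&|t|\ge6.\end{cases}$$

The first bound follows from Taylor's formula and boundedness. For the second, $\chi$ is constant outside $[-3,3]$, and every centered normal density is at most $1/|t|$ at distance $|t|/2$ or more from the origin.

Put $b=48C_0$. If $|f_j|\le b$, then $p_j\ge\eta e^{-b^2/2}/2$. We use the first bound and (4.4) for these indices, and the second bound for the others. This gives

$$\sum_j|E_f\chi(y_j)-\chi(f_j)|\le\frac{4C_0e^{b^2/2}}\eta\,D+\frac{W(f)}{48}. \tag{4.5}$$

*Step 3: the change of measure.* Put $\tau=1/(12C_0)$, $\eta=\tau/24$ and

$$X=\int\exp\Big\{\tau\sum_j\sigma_j\phi(y_j)-\frac{\tau^2}2\sum_j\phi(y_j)^2\Big\}\,d\Pi_0.$$

Then $E_\sigma X\le1$. The variational inequality for relative entropy gives, for all $f$ simultaneously,

$$\tau\sum_j\sigma_jE_f\phi(y_j)-\frac{\tau^2}2\sum_jE_f\phi(y_j)^2\le\log X+\mathrm{KL}(\Pi_f,\Pi_0).$$

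Inserting (4.3) and (4.5), we get

$$\tau\sum_j\sigma_j\phi(f_j)\le\log X+\Big(\frac{C_0\tau^2}2+\eta+\frac\tau{24}\Big)W(f)+CD+\frac\epsilon2\|f\|^2.$$

The coefficient of $W(f)$ equals $\tau/8$. Move this term to the left, take the supremum over $\|f\|\le K$, exponentiate and take expectations. Now let $\epsilon\downarrow0$ and then $K\uparrow\infty$. We obtain $E_\sigma e^{\tau U}\le e^{CD}$. ∎

**Theorem 4.1.** *Let $P$ be any distribution and let $w:\mathscr Z\to\mathbb R^D$ be measurable. With probability at least $1-e^{-x}$ the following holds. For every distribution $R$ that integrates $w$, there is a distribution $Q$ with*

$$Qw=Rw,\qquad n\,h^2(Q,P)\le2\Delta_n(R)+C(D+x).$$

PROOF. Apply Lemmas 4.1 and 4.2 to the span of $1$ and the coordinates of $w$. Choose $Q$ within $1/n$ of the supremum in Lemma 4.1, and use $1-A\le1-A^2$. ∎

**Remark 4.1.** Since $R$ is arbitrary, it may depend on the data. In particular, the theorem applies to Owen's weights whenever they exist, with their observed log likelihood ratio in the bound.

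**Theorem 4.2.** *There is an absolute constant $C_1$ with the following property. Let $P\in\mathscr Q$, let $\psi:\mathscr Z\to\mathbb R^k$ be measurable, and let $x>0$. With probability at least $1-e^{-x}$, for every MELE $\hat Q_n$ there is a $Q\in\mathscr Q_\psi$ with*

$$Qu=\hat Q_nu,\qquad Q\psi=\hat Q_n\psi,\qquad h^2(Q,P)\le C_1\frac{m+k+x}n.$$

PROOF. Every distribution with $Qu=Pu$ belongs to $\mathscr Q$. By Theorem 3.1, with probability at least $1-e^{-x}/2$,

$$\Delta_n(\hat Q_n)\le5m+2(x+\log2)+1.$$

Apply Theorem 4.1 to $w=(u,\psi)$, with $x+\log2$ in place of $x$. The resulting $Q$ belongs to the model because $Qu=\hat Q_nu\in\mathscr C$. ∎

To state optimality, say that an estimator $\tilde\kappa_n$ has *accuracy* $r$ at $P$ if $P^n\{d(\tilde\kappa_n,\kappa(P))>r\}\le\delta$. Define

$$r_n(P,\delta)=\sup_{Q\in\mathscr Q_\psi}\ \inf\{r:\text{ some estimator has accuracy }r\text{ at both }P\text{ and }Q\}.$$

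The competing estimator may be designed for $\kappa$, for $\delta$ and for the pair $\{P,Q\}$. Clearly $r_n(P,\delta)$ is at most the minimax accuracy $r_n^*(\kappa,\delta)$ over the whole of $\mathscr Q_\psi$. The following is our main optimality result.

**Theorem 4.3.** *Let $\kappa(Q)=T(Qu,Q\psi)$ be any parameter, let $P\in\mathscr Q_\psi$, and let $x=\log(1/\delta)>0$.*

*(a) With probability at least $1-\delta$,*

$$d(\kappa(\hat Q_n),\kappa(P))\le\omega_P\Big(C_1\frac{m+k+x}n\Big).$$

*(b) Suppose $e^{-4n}\le\delta\le1/16$ and $N\ge8C_1n\{1+(m+k)/x\}$. Then the plug-in MELE $\kappa(\hat Q_N)$ has accuracy $2r_n(P,\delta)$ at $P$.*

PROOF. Part (a) follows from Theorem 4.2, since $\kappa(Q)=\kappa(\hat Q_n)$ for the distribution $Q$ obtained there.

For (b), suppose $h^2(Q,P)\le x/(8n)$, a number that is at most $1/2$. Then $A(Q,P)^{2n}>e^{-x/2}\ge4\delta$. The two error probabilities of any test between $P^n$ and $Q^n$ sum to at least

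$$\int\min(dP^n,dQ^n)\ge\tfrac12A(Q,P)^{2n}>2\delta.$$

An estimator with accuracy less than $d(\kappa(P),\kappa(Q))/2$ at both distributions would give a test whose errors sum to at most $2\delta$. Hence $\omega_P(x/(8n))\le2r_n(P,\delta)$. Now apply (a) with $N$ in place of $n$. ∎

We next show that no other way of fitting a distribution avoids the factor $m/\log(1/\delta)$. One known marginal is enough to show this. The example is of the type used by Robins and Ritov (1997).

Let $Z=(X,Y)\in\{0,\dots,m\}\times\{-1,1\}$. For $mp\le1$, put

$$\mathscr Q(m,p)=\{Q:\ Q(X=i)=p,\ i=1,\dots,m\}.$$

For $s\in\{-1,1\}^m$, let $P_s$ be the member of this model with $Y=s_X$ when $X\ge1$, and $Y=1$ when $X=0$. Put $\psi_s=\sum_{i=1}^ms_iY\mathbf 1[X=i]$. Then $P_s\psi_s=mp$, and $Q\psi_s^2=mp$ throughout the model. We identify a function $\psi$ with the parameter $Q\mapsto Q\psi$.

**Theorem 4.4.** *Let $\lambda\ge1$, $0<\delta<1$ and $n\ge100\lambda^2\log(2/\delta)$. Put $p=100\lambda^2\log(2/\delta)/(mn)$. Suppose an estimator $\tilde Q_N$ takes values in $\mathscr Q(m,p)$ and satisfies*

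$$P^N\{|\tilde Q_N\psi-P\psi|>\lambda\,r_n^*(\psi,\delta)\}\le1/4$$

*for every real function $\psi$ and every $P\in\mathscr Q(m,p)$. Then*

$$N\ge\frac{mn}{400\lambda^2\log(2/\delta)}.$$

PROOF. Bernstein's inequality for the sample mean gives

$$r_n^*(\psi_s,\delta)\le\sqrt{\frac{2mp\log(2/\delta)}n}+\frac{4\log(2/\delta)}{3n}\le\frac{mp}{6\lambda}.$$

Under $P_s$ we therefore have $\tilde Q_N\psi_s\ge5mp/6$ with probability at least $3/4$. Since $\tilde Q_N\psi_s\ge-mp$ always, its expectation is at least $3mp/8$.

Now draw $s$ uniformly. Write $\tilde Q_N\psi_s=p\sum_is_ia_i$, where $a_i=\tilde Q_N(Y\mathbf 1[X=i])/p$ lies in $[-1,1]$. If category $i$ is absent from the sample, then $s_i$ has conditional mean zero given the data. The category is present with probability at most $Np$. Hence $E\tilde Q_N\psi_s\le mp\cdot Np$. It follows that $Np\ge3/8$, which implies the claim. ∎

Finally, we turn to the setting of Qin and Lawless, in which the constraints depend on the parameter. Let $w(\cdot,\vartheta)$, $\vartheta\in\Theta$, be measurable with values in $\mathbb R^m$, and put

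$$\mathscr Q_\vartheta=\{Q:Qw(\cdot,\vartheta)=0\},\qquad\ell_n(\vartheta)=\inf_{Q\in\mathscr Q_\vartheta}\Delta_n(Q).$$

We need the following condition.

(K) The class $\mathscr F=\{a+b^\top w(\cdot,\vartheta):a\in\mathbb R,\ b\in\mathbb R^m,\ \vartheta\in\Theta\}$ has VC subgraph dimension $V<\infty$. It has a countable subclass such that every member of $\mathscr F$ is a pointwise limit of a sequence from this subclass.

**Theorem 4.5.** *Suppose (K) holds and $P\in\mathscr Q_\theta$. With probability at least $1-2e^{-x}$, the set $\{\vartheta:\ell_n(\vartheta)\le5m+2x\}$ contains $\theta$, and every $\vartheta$ in this set satisfies*

$$\inf_{Q\in\mathscr Q_\vartheta}h^2(Q,P)\le C\,\frac{m+V\log(2n)+x}n.$$

*In particular, this holds for every minimizer of $\ell_n(\vartheta)$.*

PROOF. The first assertion holds with probability at least $1-e^{-x}$ by Theorem 3.1. By Lemma 4.1, it remains to show that $M_n(\mathscr F)\le C(V\log(2n)+x)$ with probability at least $1-e^{-x}$.

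Fix the sample. Classify each $f\in\mathscr F$ by the indicators $\mathbf 1[f(Z_j)>i/n]$, for $j\le n$ and integers $|i|\le3n$. By Sauer's lemma there are at most $(7n^2+1)^V$ classes. Within a class, the sum $\sum_j\{\sigma_j\phi(f_j)-\rho(f_j)/8\}$ varies by at most $C$. For a single $f$, its exponential moment at $\tau=1/(12C_0)$ is at most one, because $\phi^2\le C_0\rho$. Sum over the classes and apply (4.2), which holds equally for $\mathscr F$. ∎

**Remark 4.2.** The estimating functions in Theorem 4.5 may be discontinuous, and $\theta$ may be weakly identified or unidentified. If all their coordinates lie in one linear space of dimension $D$, as in linear instrumental variables regression, Theorem 4.1 replaces $V\log(2n)$ by $D$.

## 5. MELEs for statistical functionals

### 5.1 Linear functionals and mean squared error

For a bounded real $\psi$, let $\mathcal R_n(\psi)$ be the minimax mean squared error for estimating $P\psi$ over $\mathscr Q$ from $n$ observations. Regression and calibration estimators often use negative weights, so one may ask whether these remove the factor $m$. They do not.

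**Theorem 5.1.** *(a) If $\mathscr C$ is convex and $N\ge4C_1(m+1)n$, then*

$$\sup_{P\in\mathscr Q}E_P(\hat Q_N\psi-P\psi)^2\le80\,\mathcal R_n(\psi)\quad\text{for every bounded }\psi.$$

*(b) Let $\Gamma\ge1$, $n\ge4\Gamma$ and $\mathscr Q=\mathscr Q(m,p)$ with $p=4\Gamma/(mn)$. Suppose a random signed measure $\tilde Q_N$, based on $N$ observations, satisfies*

$$\sup_{P\in\mathscr Q}E_P(\tilde Q_N\psi-P\psi)^2\le\Gamma\,\mathcal R_n(\psi)\quad\text{for every }\psi.$$

*Then $N\ge mn/(64\Gamma^2)$.*

PROOF. (a) Put $r=1/(4n)$. If $h^2(Q,P)\le r$, then $A(Q,P)^{2n}\ge1/2$. The average of the risks of any estimator at $P$ and $Q$ is then at least

$$\tfrac14(Q\psi-P\psi)^2\int\min(dP^n,dQ^n)\ge\tfrac1{16}(Q\psi-P\psi)^2.$$

Thus $\omega_P(r)^2\le16\mathcal R_n(\psi)$.

The model is convex and $h^2(\cdot,P)$ is convex, so mixing $Q$ with $P$ shows that $\omega_P(tr)\le t\,\omega_P(r)$ for $t\ge1$. By Theorem 4.3(a), the error of the MELE exceeds $(1+x)\omega_P(r)$ with probability at most $e^{-x}$. Its mean square is therefore at most $5\omega_P(r)^2$.

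(b) Define $a_i$ as in the proof of Theorem 4.4. The sample mean shows that $\mathcal R_n(\psi_s)\le mp/n=(mp)^2/(4\Gamma)$. Hence $E\sum_is_ia_i\ge m/2$ under each $P_s$.

The constant estimator $0$ shows that $\mathcal R_n(Y\mathbf 1[X=i])\le p^2$. Hence $Ea_i^2\le(1+\sqrt\Gamma)^2\le4\Gamma$.

Draw $s$ uniformly. Only samples containing category $i$ contribute to $Es_ia_i$, so the Cauchy–Schwarz inequality gives $Es_ia_i\le\sqrt{4\Gamma Np}$. Therefore $4\Gamma Np\ge1/4$, which is the claim. ∎

### 5.2 Quantiles and monotone M-functionals

Let $v(z,t)$ be nondecreasing in $t\in\mathbb R$, and bounded and measurable in $z$ for each $t$. Put

$$\kappa(Q)=\inf\{t:Qv(\cdot,t)\ge0\}.$$

This includes quantiles and Huber's location functionals. Such a functional need not be determined by finitely many expectations, but monotonicity reduces the problem to two of them. Define $\omega_P$ by (1.2), with the supremum taken over $\mathscr Q$.

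**Theorem 5.2.** *If $P\in\mathscr Q$ and $\kappa(P)$ is finite, then with probability at least $1-e^{-x}$,*

$$|\kappa(\hat Q_n)-\kappa(P)|\le\omega_P\Big(C_1\frac{m+2+x}n\Big).$$

PROOF. Denote the right side by $\omega$, which we may assume finite. For $\epsilon>0$ put $t_\pm=\kappa(P)\pm(\omega+\epsilon)$. Apply Theorem 4.2 with $\psi=(v(\cdot,t_-),v(\cdot,t_+))$. The resulting $Q$ has $t_-<\kappa(Q)<t_+$, so

$$Qv(\cdot,t_-)<0\le Qv(\cdot,t_+).$$

The same inequalities hold for $\hat Q_n$, and hence $t_-\le\kappa(\hat Q_n)\le t_+$. The sets on which this conclusion fails increase as $\epsilon\downarrow0$, and each has outer probability at most $e^{-x}$. So does their union. ∎

## REFERENCES

Agrawal, R. (2020), "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inform. Theory*, 66, 6297–6302.

Agrawal, S., Juneja, S. and Koolen, W.M. (2021), "Regret minimization in heavy-tailed bandits," *Proc. 34th Conference on Learning Theory*.

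Audibert, J.-Y. and Catoni, O. (2011), "Robust linear least squares regression," *Ann. Statist.*, 39, 2766–2794.

Bahadur, R.R. and Savage, L.J. (1956), "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, 27, 1115–1122.

Baraud, Y., Birgé, L. and Sart, M. (2017), "A new method for estimation and model selection: ρ-estimation," *Invent. Math.*, 207, 425–517.

Bickel, P.J. and Ritov, Y. (2003), "Nonparametric estimators which can be 'plugged-in'," *Ann. Statist.*, 31, 1033–1053.

Birgé, L. (1983), "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, 65, 181–237.

Cai, T.T. and Low, M.G. (2015), "A framework for estimation of convex functions," *Statist. Sinica*, 25, 423–456.

Clarkson, K.L. and Shor, P.W. (1989), "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, 4, 387–421.

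Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015), "Uniform sampling for matrix approximation," *Proc. Innovations in Theoretical Computer Science*.

Cover, T.M. (1991), "Universal portfolios," *Math. Finance*, 1, 1–29.

Deming, W.E. and Stephan, F.F. (1940), "On a least squares adjustment of a sampled frequency table when the expected marginal totals are known," *Ann. Math. Statist.*, 11, 427–444.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016), "Sub-Gaussian mean estimators," *Ann. Statist.*, 44, 2695–2725.

Donoho, D.L. and Liu, R.C. (1991), "Geometrizing rates of convergence, II," *Ann. Statist.*, 19, 633–667.

Grendár, M. and Špitalský, V. (2017), "Multinomial and empirical likelihood under convex constraints: directions of recession, Fenchel duality, the PP algorithm," *Electron. J. Statist.*, 11, 2547–2612.

Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009), "Extending the scope of empirical likelihood," *Ann. Statist.*, 37, 1079–1111.

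Honda, J. and Takemura, A. (2010), "An asymptotically optimal bandit algorithm for bounded support models," *Proc. 23rd Conference on Learning Theory*.

Juditsky, A. and Nemirovski, A. (2009), "Nonparametric estimation by convex programming," *Ann. Statist.*, 37, 2278–2300.

Kitamura, Y., Otsu, T. and Evdokimov, K. (2013), "Robustness, infinitesimal neighborhoods, and moment restrictions," *Econometrica*, 81, 1185–1201.

Le Cam, L. (1973), "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, 1, 38–53.

Liang, T., Rakhlin, A. and Sridharan, K. (2015), "Learning with square loss: localization through offset Rademacher complexity," *Proc. 28th Conference on Learning Theory*.

Ming, J., Shen, Y. and Wang, R. (2026), "Optimized combination of independent or simultaneous e-values," preprint.

Namkoong, H. (2026), "Empirical likelihood for directionally differentiable functionals," arXiv:2603.27743.

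Owen, A. (1990), "Empirical likelihood ratio confidence regions," *Ann. Statist.*, 18, 90–120.

Owen, A. (2001), *Empirical Likelihood*, Chapman & Hall/CRC.

Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Qin, J. and Lawless, J. (1994), "Empirical likelihood and general estimating equations," *Ann. Statist.*, 22, 300–325.

Robins, J.M. and Ritov, Y. (1997), "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statist. Med.*, 16, 285–319.

Tan, F. and Peng, H., "An easy empirical likelihood approach to efficient estimation in models with side information," Indiana University Purdue University Indianapolis.

Wang, S. and Peng, H. (2023), "Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints," arXiv:2302.14768.
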